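# Finite Dimensionality of Uniformly Regular Oldroyd-B Flows, and a Counterexample at an Oscillating Wall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced-order models of viscoelastic flows presume that finitely many coordinates describe the long-time dynamics, although the polymer stress obeys a transport equation with no smoothing. We study this presumption for the Oldroyd-B model with positive solvent viscosity and no stress diffusion, in the metric of its energy-compatible kernel. We consider solutions in dimension $d=2,3$ whose velocity stays bounded in $W^{2,p}$ and whose conformation tensor stays bounded in $W^{1,p}$ and uniformly positive definite, with $p>d$. On a periodic domain, at every Reynolds and Weissenberg number, invariant sets of such solutions have finite fractal dimension, and finitely many velocity modes determine the stress. The same holds with no-slip walls if the Weissenberg number based on the wall strain rate is at most one. On a compact invariant set of such solutions with steady driving, the history of finitely many leading kernel principal components determines the flow and obeys an exact closed equation. Some restriction at the wall is necessary. For every viscosity ratio we construct a periodic lid motion that makes inertialess plane Couette flow unstable at all large wavenumbers, with an infinite-dimensional unstable set of uniformly regular solutions.

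*Keywords: viscoelastic flow, energy-compatible kernel, determining modes, fractal dimension, kernel principal component analysis, elastic instability*

## 1 Introduction

Dimensionality reduction can be exact only if the system has finitely many degrees of freedom. For Newtonian fluids this property is a theorem. Finitely many modes determine a two-dimensional flow [1], and bounded invariant sets of strong solutions have finite dimension, even in three dimensions [2, 3]. The proofs rest on viscous smoothing.

Low-dimensional descriptions are now widely used for viscoelastic flows. They include modal decompositions [4], learned dynamical models [5, 6], and estimates of the polymer stress from short histories of vorticity [7]. Otto, Oishi, Amaral, Brunton and Kutz [8] gave such methods a physical geometry by embedding states in a Hilbert space whose squared norm is the mechanical energy. They bounded the error of reconstructing a state from its Kernel Principal Component Analysis (KPCA) coordinates, and proposed building dynamical models on those coordinates. This raises the question of whether finitely many coordinates ever suffice.

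The Newtonian argument does not answer it. The conformation tensor is transported without diffusion, so fine scales relax no faster than coarse ones. A direct energy estimate damps them only when relaxation beats stretching, that is, at small Weissenberg number. Even for Couette flow the usual energy method fails [9]. The closest results known to us are due to Renardy [10], building on Shvydkoy [11]. They decide the stability of steady creeping flows from the spectrum together with a short-wave differential equation along streamlines.

In this paper we answer the question for uniformly regular Oldroyd-B flows, the counterpart of the class treated in [3]. We show that stretching in the interior, however strong, cannot produce infinitely many degrees of freedom in this class. On a periodic domain, or with moderate strain rate at the walls, the dynamics is finite-dimensional. With steady driving, finitely many KPCA coordinates then form an exact model with fading memory. To our knowledge these are the first such results for the non-diffusive model at large Weissenberg number.

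We also show that strong wall shear can destroy these conclusions. Steady inertialess Couette flow is generally regarded as linearly stable [12, 13, 14]. Known inertialess instabilities of single-fluid parallel flows use a curved velocity profile [15] or stress diffusion [16]. We prove that a suitable oscillation of the lid suffices, and that it destabilizes infinitely many modes.

## 2 Viscoelastic flow model and energy metric

Let $d\in\{2,3\}$, and let $\Omega$ be a flat torus, a periodic channel, or a smooth bounded connected domain. The state $q=(u,c)$ satisfies

$$
\begin{aligned}
Re\,(\partial_tu+u\cdot\nabla u)+\nabla\pi&=\beta\Delta u+g\operatorname{div}c+f,\qquad \operatorname{div}u=0,\\
\partial_tc+u\cdot\nabla c-(\nabla u)c-c(\nabla u)^T&=-(c-I)/Wi .
\end{aligned}\tag{1}
$$

Here $(\nabla u)_{ij}=\partial_ju_i$, $Re\ge0$, $Wi>0$, $0<\beta<1$ and $g=(1-\beta)/Wi$. The *data* are the force $f\in C(\mathbb R;L^2)$ and a prescribed tangential velocity on $\partial\Omega$. On the torus $u$ has zero mean.

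We use the Oldroyd-B kernel of [8], which is based on the square root formulation of [17]. We multiply it by $Re$ so that creeping flow is included. Its feature map and metric are

$$
\Phi(q)=\tfrac1{\sqrt2}\big(\sqrt{Re}\,u,\ \sqrt g\,\sqrt c\big)\in\mathcal H:=L^2,\qquad d_{\mathcal E}(q_1,q_2)=\|\Phi(q_1)-\Phi(q_2)\|.
$$

Throughout, $\|\cdot\|$ is the $L^2$ norm. When $Re=0$, the velocity is determined by $c$ and the data.

Fix $d<p<\infty$. A solution, continuous in time with values in $L^2$, is *$M$-regular* if at all times

$$
\|u\|_{W^{2,p}}+\|c\|_{W^{1,p}}\le M,\qquad M^{-1}I\le c\le MI .
$$

It is *admissible* if in addition

$$
Wi\,(\nabla u+\nabla u^T)\le I\quad\text{on }\partial\Omega. \tag{2}
$$

Condition (2) is empty on the torus. At a fixed wall it reads $Wi\,|\partial_nu|\le1$. It does not restrict the strain rate in the interior.

## 3 Finitely many degrees of freedom

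Let $P_N$ be the orthogonal projection onto the first $N$ eigenfunctions of the Stokes operator.

**Theorem 1.** *There are positive constants $\omega,C,N,D$, depending only on $\Omega,p,Re,Wi,\beta,M$, with the following properties.*

*(i) Any two admissible solutions on $[s,t]$ with the same data satisfy*

$$
d_{\mathcal E}(q_1(t),q_2(t))^2\le Ce^{-\omega(t-s)}d_{\mathcal E}(q_1(s),q_2(s))^2+C\int_s^te^{-\omega(t-\tau)}\|P_N(u_1-u_2)(\tau)\|^2d\tau. \tag{3}
$$

*(ii) For fixed data, the states at time $t$ of all admissible solutions on $(-\infty,t]$ form a set of upper box-counting dimension at most $D$ in $d_{\mathcal E}$.*

The proof is in Appendix A. In particular, if two admissible flows agree asymptotically in $N$ velocity modes, then their stresses agree asymptotically as well. No measurement of the stress is needed.

The idea is to measure stress differences in the affine-invariant metric at $c$, which is blind to stretching. This metric was used for flow diagnostics in [18]. It does not by itself make the coupling with the velocity dissipative. We therefore split the stress difference as $Z+Z^T+R$, where $Z$ is not symmetric. The force from $Z$ cancels against stress production in a weighted energy. The force from $Z^T$ gains a derivative, by a version of the transported divergence constraint of [19]. What remains is a harmonic pressure, which we control using (2).

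## 4 Reconstructing fields and dynamics from kernel principal components

Let $\mu$ be a probability measure on states, and let $\bar\Phi=\int\Phi\,d\mu$. Let $e_1,e_2,\dots$ be orthonormal eigenvectors for the positive eigenvalues of the covariance of $\Phi$, in decreasing order of eigenvalue. The leading KPCA coordinates are

$$z(q)=(\langle e_j,\Phi(q)-\bar\Phi\rangle)_{j\le r}\in\mathbb R^r.$$

Along a trajectory we write $z_t(\tau)=z(q(t+\tau))$, $\tau\le0$, for their history.

**Theorem 2.** *Suppose that the data are steady and that the support $\mathcal K$ of $\mu$ is a compact union of admissible trajectories defined for all $t\in\mathbb R$. Then there are $r<\infty$ and $\omega,C>0$ such that (3) holds for trajectories in $\mathcal K$ with $|z(q_1)-z(q_2)|$ in place of $\|P_N(u_1-u_2)\|$.*

*Moreover, on $\mathcal Y=L^2((-\infty,0],e^{\omega\tau}d\tau;\mathbb R^r)$ there are globally Lipschitz maps $\mathcal R:\mathcal Y\to\mathcal H$ and $\mathcal G:\mathcal Y\to\mathbb R^r$ such that every such trajectory satisfies*

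$$
\Phi(q(t))=\mathcal R(z_t),\qquad \frac{d}{dt}z(q(t))=\mathcal G(z_t).
$$

The proof is in Appendix B. Since $\mathcal G$ is Lipschitz, the second equation has a unique solution for each initial history and initial value. It is therefore an exact reduced-order model on $\mathcal K$. The reconstruction in [8] has an error set by the discarded singular values. Theorem 2 removes that error at finite rank, at the price of memory.

## 5 A case study: Couette flow under an oscillating lid

Let $\Omega=(\mathbb R/2\pi\mathbb Z)\times(0,1)$, $Re=0$ and $f=0$. The lower wall is fixed, and the lid slides with periodic speed $\gamma(t)$. The laminar flow is $u_0=(\gamma(t)y,0)$, with a periodic and spatially uniform conformation tensor $c_0(t)$.

**Theorem 3.** *For every $\beta\in(0,1)$ and $Wi>0$ there are a smooth periodic $\gamma$ and constants $\lambda>0$, $k_0\in\mathbb N$ such that the following hold.*

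*(i) For every integer $k\ge k_0$, the linearization about $(u_0,c_0)$ has a smooth Floquet mode proportional to $e^{ikx}$ with growth rate greater than $\lambda$.*

*(ii) Let $s\ge3$ be an integer and let $\varepsilon>0$. The states at time $0$ of the solutions on $(-\infty,0]$ with $\sup_t\|c-c_0\|_{H^s}\le\varepsilon$ form a set of infinite lower box-counting dimension in $d_{\mathcal E}$.*

The proof is in Appendix C. For small $\varepsilon$ these solutions are $M$-regular with a common $M$, so (2) cannot be deleted from Theorem 1.

**Remark 1.** For these solutions, (3) fails even if $P_N(u_1-u_2)$ is replaced by any finite family of bounded linear functionals of $\Phi(q_1)-\Phi(q_2)$. This is also proved in Appendix C.

The lid speed is a large constant plus a fast oscillation. The constant part puts the streamlines under tension. The oscillation averages the operator by which this tension relaxes a disturbance. Near a no-slip wall that operator is far from symmetric, and a suitable average of it has an unstable eigenvalue. Creeping flow has no intrinsic length, so the instability recurs at every small scale.

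## 6 Discussion

For uniformly regular Oldroyd-B flows, strong wall strain is the only possible obstruction to finite dimensionality, and this obstruction does occur.

The results have limits. As for the three-dimensional Navier–Stokes equations, uniform regularity is an assumption. It can fail near strongly extensional stagnation points [20]. We give no useful numerical values for $N$, $D$ or $r$. Theorem 3 concerns creeping flow and a specially designed waveform of very large shear rate, so the threshold in (2) need not be sharp. It would be valuable to locate the true threshold, and to decide which nonlinear stress models of [8] satisfy Theorem 1.

## References

1. C. Foias, G. Prodi, Rend. Sem. Mat. Univ. Padova 39 (1967).
2. O. A. Ladyzhenskaya, Zap. Nauchn. Sem. LOMI 115 (1982).
3. P. Constantin, C. Foias, R. Temam, *Attractors representing turbulent flows*, Mem. AMS 53 (1985).
4. S.-N. Wang, M. D. Graham, F. J. Hahn, L. Xi, AIChE J. 60 (2014).
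5. C. M. Oishi, A. A. Kaptanoglu, J. N. Kutz, S. L. Brunton, arXiv:2308.04405.
6. M. Kumar, C. R. Constante-Amores, M. D. Graham, *Elastoinertial turbulence: data-driven reduced-order model based on manifold dynamics*, J. Fluid Mech. (2025).
7. L. Zhu, J. Page, arXiv:2608.30926.
8. S. E. Otto, C. M. Oishi, F. Amaral, S. L. Brunton, J. N. Kutz, arXiv:2404.14347.
9. C. R. Doering, B. Eckhardt, J. Schumacher, arXiv:physics/0601208.
10. M. Renardy, *Stability of creeping flows of Maxwell fluids*, Arch. Ration. Mech. Anal. 198 (2010).
11. R. Shvydkoy, Comm. Math. Phys. 265 (2006).
12. V. A. Gorodtsov, A. I. Leonov, J. Appl. Math. Mech. 31 (1967).
13. H. J. Wilson, M. Renardy, Y. Renardy, J. Non-Newtonian Fluid Mech. 80 (1999).
14. H. A. Castillo Sánchez et al., arXiv:2202.08305.
15. M. Khalid, V. Shankar, G. Subramanian, Phys. Rev. Lett. 127 (2021).
16. M. Beneitez, J. Page, R. R. Kerswell, arXiv:2210.09961.
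17. N. Balci, B. Thomases, M. Renardy, C. R. Doering, J. Non-Newtonian Fluid Mech. 166 (2011).
18. I. Hameduddin, C. Meneveau, T. A. Zaki, D. F. Gayme, J. Fluid Mech. 842 (2018).
19. F.-H. Lin, C. Liu, P. Zhang, Comm. Pure Appl. Math. 58 (2005).
20. B. Thomases, M. Shelley, Phys. Fluids 19 (2007).
21. I. Chueshov, I. Lasiecka, Mem. AMS 195 (2008).
22. I. C. Gohberg, E. I. Sigal, Math. USSR-Sb. 13 (1971).
23. E. Grenier, Comm. Pure Appl. Math. 53 (2000).

## Appendix A. Proof of Theorem 1

The positive constants $C,\omega$ may change from line to line. Let $\mathcal V$ be the space of solenoidal $H^1_0$ fields, of zero mean on the torus. Let $S$ be the Stokes operator and put $\|v\|_{-1}=\|S^{-1/2}v\|$. Let $\|\cdot\|_*$ be the norm dual to $H^1(\Omega)$.

Define $w=\mathcal U\sigma\in\mathcal V$ by $-\beta\Delta w+\nabla\pi=g\operatorname{div}\sigma$, with $\pi$ of zero mean. Stokes regularity and duality give

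$$
\|\nabla w\|+\|\pi\|\le C\|\sigma\|,\qquad \|w\|\le C\|\sigma\|_*,\qquad \|w\|_{W^{2,p}}\le C\|\sigma\|_{W^{1,p}} .
$$

Write $q_1=(u,c)$, $v=u-u_2$, $\sigma=c-c_2$, $w=\mathcal U\sigma$ and $\phi=v-w$. Set

$$L=\nabla u,\qquad Q=c^{-1},\qquad D_t=\partial_t+u\cdot\nabla,\qquad \mathcal DY=D_tY-LY-YL^T+Y/Wi.$$

Subtracting the equations gives

$$
\mathcal D\sigma=(\nabla v)c_2+c_2(\nabla v)^T-v\cdot\nabla c_2,\qquad Re\,\partial_tv+\beta S\phi=B. \tag{4}
$$

Here $B$ is the solenoidal part of $-Re\,(u\cdot\nabla v+v\cdot\nabla u_2)$, so $\|B\|\le C\|\nabla v\|$ and $\|B\|_{-1}\le C\|v\|$. If $Re=0$, then $\phi=0$. In all cases $d_{\mathcal E}:=d_{\mathcal E}(q_1,q_2)$ is comparable to $\|v\|+\|\sigma\|$.

**Lemma 1 (weights).** *There is a symmetric matrix field $P$ with $I\le P\le CI$ such that both $J=P$ and $J=Q$ satisfy*

$$
D_t\operatorname{tr}(JYQY^T)\le-\frac{\operatorname{tr}(JYQY^T)}{M\,Wi}+2\operatorname{tr}\big(J(\mathcal DY)QY^T\big) \tag{5}
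$$

*for all matrix fields $Y$. It has the form $P=I+C_0\ell^\alpha Q$, where $0<\alpha<1$ and $\ell$ is the distance to $\partial\Omega$, with $\ell=1$ on the torus.*

*Proof.* Equation (1) gives

$$
D_tQ+QL+L^TQ=(Q-Q^2)/Wi. \tag{6}
$$

Since $Q^2\ge Q/M$, the product rule yields (5) whenever $J>0$ and $D_tJ+JL+L^TJ\le J/Wi$. This holds for $J=Q$. For $J=P$, the left side of this inequality minus the right side is

$$
(L+L^T-I/Wi)+C_0(D_t\ell^\alpha)Q-C_0\ell^\alpha Q^2/Wi .
$$

The velocity is Lipschitz and tangent to the wall, so $|D_t\ell^\alpha|\le C\alpha\ell^\alpha$. For small $\alpha$, the last two terms together are at most $-C_0\ell^\alpha I/(2M^2Wi)$. For $\alpha\le1-d/p$, condition (2) and the Hölder continuity of $L$ bound the first term above by $C\ell^\alpha I$. Now take $C_0$ large. ∎

**Proposition 1.** *For two admissible solutions with the same data on an interval starting at $s$, there is an absolutely continuous function $E$ with*

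$$
d_{\mathcal E}^2\le CE,\qquad E(s)\le Cd_{\mathcal E}(s)^2,\qquad E'+\omega E\le C\|v\|_{-1}^2 .
$$

*Proof.* Define $Z$ by $\mathcal DZ=(\nabla w)c$ and $Z(s)=0$. Put $R=\sigma-Z-Z^T$ and $\eta_j=\partial_iZ_{ij}$. The coefficients and source are bounded in the algebra $W^{1,p}$. Hence $Z$ and $R$ are bounded in $W^{1,p}$ on finite time intervals, which justifies the computations below.

Using (4) and $\operatorname{div}u=\operatorname{div}w=0$, we find

$$
\mathcal DR=(\nabla\phi)c+c(\nabla\phi)^T-(\nabla v)\sigma-\sigma(\nabla v)^T-v\cdot\nabla c_2, \tag{7}
$$

$$
(D_t\eta-L\eta+\eta/Wi)_j=Z_{ik}\,\partial_iL_{jk}+\partial_kw_i\,\partial_ic_{kj}. \tag{8}
$$

In (8), the commutator of $\partial_i$ with $D_t$ has cancelled the divergence of $LZ$. No second derivative of $w$ appears.

Let $1/p_1=1/2+1/p$ and $1/p_2=1/2-1/p$. These exponents are conjugate, and $H^1$ embeds compactly in $L^{p_2}$. Put

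$$
X^2=\|\nabla\phi\|^2+\|R\|^2+\|Z\|^2+\|\eta\|_{p_1}^2 .
$$

Then $\|\sigma\|+\|\nabla w\|+\|\nabla v\|\le CX$. We write $\mathfrak r$ for any quantity bounded by $\epsilon X^2+C_\epsilon(\|v\|^2+\|w\|^2)$ for every $\epsilon>0$.

*Step 1: inertia.* Since $u$ is tangent to the wall, (4) gives $\|\partial_t\sigma\|_*\le CX$, and so $\|\partial_tw\|\le CX$. Let $E_1=Re\|\phi\|^2$. Testing the velocity equation with $\phi$ gives

$$
E_1'+2\beta\|\nabla\phi\|^2\le CX\|\phi\|\le\mathfrak r .
$$

*Step 2: the remainder.* Interpolation with the $W^{2,p}$ bound gives $\|\nabla v\|_\infty\le\epsilon+C_\epsilon\|v\|$. Since $\|\sigma\|\le C$, it follows that $\|(\nabla v)\sigma\|^2\le\mathfrak r$. Also $\|v\cdot\nabla c_2\|^2\le C\|v\|_{p_2}^2\le\mathfrak r$. By (5) and (7), $E_2=\int\operatorname{tr}(QRQR^T)$ satisfies

$$
E_2'+\omega\|R\|^2\le C\|\nabla\phi\|^2+\mathfrak r .
$$

*Step 3: the cancellation.* Let $E_3=\int\operatorname{tr}(PZQZ^T)$. Since $cQ=I$, inequality (5) gives

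$$E_3'+\omega\|Z\|^2\le2\int Z:(P\nabla w).$$

Put $[w]=\|w\|_{p_2}+\|\ell^{\alpha-1}w\|$. Rellich's theorem and Hardy's inequality give $[w]\le\epsilon\|\nabla w\|+C_\epsilon\|w\|$, so $X[w]\le\mathfrak r$. Moreover $Pw\in H^1_0$ and $\|\nabla(Pw)-P\nabla w\|\le C[w]$.

Test the Stokes equation for $w$ with $Pw$. We have $P\ge I$ and $\int Z^T:\nabla(Pw)=-\int\eta\cdot Pw$. With $\zeta=C_0\ell^\alpha Qw$, this gives

$$
g\int Z:(P\nabla w)\le-\beta\|\nabla w\|^2+C\|R\|\|\nabla w\|+CX[w]+\int\pi\operatorname{div}\zeta .
$$

The pressure satisfies $\Delta\pi=2g\operatorname{div}\eta+g\operatorname{div}\operatorname{div}R$ in $\Omega$. Extend $\eta$ and $R$ by zero to a torus containing $\Omega$. On that torus set

$$\pi_1=2g\Delta^{-1}\operatorname{div}\eta,\qquad \pi_2=g\Delta^{-1}\operatorname{div}\operatorname{div}R.$$

The Calderón–Zygmund inequality gives $\|\pi_1\|_{W^{1,p_1}}\le C\|\eta\|_{p_1}$ and $\|\pi_2\|\le C\|R\|$. The remainder $\pi_3=\pi-\pi_1-\pi_2$ is harmonic in $\Omega$. Since $W^{1,p_1}\subset L^2$, Caccioppoli's inequality gives $\|\ell\nabla\pi_3\|\le C\|\pi_3\|\le CX$.

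Integrating by parts in the terms with $\pi_1$ and $\pi_3$, we obtain

$$
\Big|\int\pi\operatorname{div}\zeta\Big|\le C\|\eta\|_{p_1}\|w\|_{p_2}+C\|R\|\|\nabla w\|+CX\|\ell^{\alpha-1}w\| .
$$

Hence

$$
E_3'+\omega\|Z\|^2\le C\|R\|^2+\mathfrak r .
$$

*Step 4: the divergence.* Let $F$ be the right side of (8), and put $|\eta|_Q^2=\eta\cdot Q\eta$. By (6),

$$D_t|\eta|_Q\le-|\eta|_Q/(2Wi)+|F|_Q.$$

Hölder's inequality gives $\|F\|_{p_1}\le C(\|Z\|+\|\nabla w\|)\le C(\|Z\|+\|R\|)$. Thus $E_4=\||\eta|_Q\|_{p_1}^2$ satisfies

$$
E_4'+\omega\|\eta\|_{p_1}^2\le C(\|Z\|^2+\|R\|^2).
$$

*Step 5: summation.* These four inequalities are triangular. Let $\tilde E=E_1+\nu E_2+\nu^2E_3+\nu^3E_4$. Choosing first $\nu$ and then $\epsilon$ small gives

$$
\tilde E'+2\omega X^2\le C_1(\|v\|^2+\|w\|^2).
$$

If $Re=0$, then $w=v$ and we set $E=\tilde E$. Otherwise let $E_5=\frac{Re}2\|jv-w\|_{-1}^2$ for a constant $j\ge1$. By (4) and Step 1,

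$$
\begin{aligned}
E_5'&=\big\langle jS^{-1}B-j\beta(v-w)-Re\,S^{-1}\partial_tw,\ jv-w\big\rangle\\
&\le-j\beta\|w\|^2+C_2X\|w\|+C(j)X\|v\|,
\end{aligned}
$$

with $C_2$ independent of $j$. Fix $j$ large and set $E=\tilde E+E_5$.

In both cases $E'+\omega X^2\le C\|v\|^2$. Now use $\|v\|^2\le CX\|v\|_{-1}$ and $E\le CX^2$ to get the differential inequality. The other two bounds follow from $\sigma=Z+Z^T+R$, $v=\phi+\mathcal U\sigma$ and $Z(s)=0$. ∎

*Proof of Theorem 1.* Let $\lambda_j$ be the Stokes eigenvalues. We have $\|v\|_{-1}^2\le C\|P_Nv\|^2+C\lambda_{N+1}^{-1}E$. For large $N$ the last term is absorbed in Proposition 1, and Gronwall's inequality gives (i).

For (ii) we use the covering argument of [2, 21]. Choose $T$ with $Ce^{-\omega T}\le1/8$ in (3). Consider a family of admissible solutions of diameter at most $\delta$ at time $s$, and fix a member $q_*$.

By Proposition 1, the diameter is at most $C\delta$ on $[s,s+T]$. By (4), $\|\partial_tP_Nv\|\le Cd_{\mathcal E}$. When $Re=0$ this uses $\partial_tv=\mathcal U\partial_t\sigma$. The functions $\delta^{-1}P_N(u-u_*)$ are therefore uniformly bounded and uniformly Lipschitz on $[s,s+T]$, with values in $\mathbb R^N$.

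By the Arzelà–Ascoli theorem, the family splits into at most $n_0$ subfamilies on each of which the integral term of (3) is at most $\delta^2/8$. The number $n_0$ is independent of $\delta$, $s$ and the family. Each subfamily has diameter at most $\delta/2$ at time $s+T$.

Iterating from time $t-nT$ covers the set in (ii) by $n_0^n$ sets of diameter $C2^{-n}$. Its dimension is at most $\log_2n_0$. ∎

## Appendix B. Proof of Theorem 2

Let $\xi=\Phi(q_1)-\Phi(q_2)$ and $b_i=\sqrt{c_i}$. We first note that $\|v\|_{-1}\le C\|\xi\|_*$. This is immediate if $Re>0$. If $Re=0$, it follows from $\|v\|\le C\|\sigma\|_*$ and

$$\sigma=b_1(b_1-b_2)+(b_1-b_2)b_2,$$

because multiplication by a $W^{1,p}$ function is bounded on $H^1$.

Let $\mathcal H_0$ be the closed span of the $e_j$. A vector orthogonal to $\mathcal H_0$ annihilates $\Phi-\bar\Phi$ almost everywhere, and hence on $\mathcal K$ by continuity. Thus $\xi\in\mathcal H_0$ for $q_1,q_2\in\mathcal K$. The embedding of $L^2$ in $(H^1)^*$ is compact, so

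$$
\|\xi\|_*\le C|z(q_1)-z(q_2)|+\epsilon_r\|\xi\|,\qquad \epsilon_r\to0 .
$$

For large $r$ the last term is absorbed in Proposition 1, which proves the first assertion. Letting $s\to-\infty$ shows that $\Phi(q(t))$ is a well-defined Lipschitz function of $z_t\in\mathcal Y$ on the set of histories in $\mathcal K$.

It remains to show that $\frac d{dt}z$ is a Lipschitz function of the state. Each $e_j=(e^u,e^b)$ is an average of $\Phi-\bar\Phi$ with a bounded weight. Hence $e^u\in\mathcal V\cap W^{2,p}$ and $e^b\in W^{1,p}$. Equation (1) gives

$$\partial_tb=-u\cdot\nabla b+F_1(c)\nabla u+F_0(c)$$

with $F_0,F_1$ smooth.

Pair this equation with $e^b$ and, if $Re>0$, pair the momentum equation with $e^u$. This expresses $\frac d{dt}z_j$ as a function of $q$. In the difference of two such expressions, integrate by parts to remove all derivatives from $v$, $\sigma$ and $b_1-b_2$. There are no boundary terms, since $v$ and $e^u$ vanish on $\partial\Omega$ and $u$ is tangent to it. The difference is at most $C(\|v\|+\|\sigma\|)\le Cd_{\mathcal E}$.

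Finally, Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space has a global Lipschitz extension. This gives $\mathcal R$ and $\mathcal G$. ∎

## Appendix C. Proof of Theorem 3

We use the following operator form of Hurwitz's theorem (compare [22]).

**Lemma 2.** *Let $\mathcal T_n\to\mathcal T$ be holomorphic families of Hilbert space operators on a connected open set, converging locally uniformly in norm. Suppose that $\mathcal T$ has compact values and that $I-\mathcal T$ is invertible somewhere. If $1$ is an eigenvalue of $\mathcal T(z_0)$, then for large $n$ it is an eigenvalue of $\mathcal T_n(z_n)$ for some $z_n\to z_0$.*

*Proof.* By the analytic Fredholm theorem, $I-\mathcal T$ is invertible on each small circle about $z_0$. For large $n$, the inverses of $I-\mathcal T_n$ are then uniformly bounded on that circle. Suppose they existed throughout the disc along a subsequence. The maximum principle would bound them at $z_0$, making $I-\mathcal T(z_0)$ invertible, a contradiction. Finally, $I-\mathcal T_n$ is Fredholm of index zero for large $n$. ∎

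We repeatedly use the following fact. If uniformly bounded operators converge strongly, then their products with a fixed compact operator on the right converge in norm.

### C.1 Reduction to a scalar equation

Rescaling time and velocity, we take $Wi=1$. Put $\kappa=(1-\beta)/\beta$. The entries of $c_0$ satisfy

$$
c_{yy}=1,\qquad c_{xy}'+c_{xy}=\gamma,\qquad(\det c_0)'+\det c_0=1+c_{xy}^2. \tag{9}
$$

Define $L$, $D_t$ and $\mathcal D$ using $u_0$. With $\sigma=c-c_0$ and $v=\mathcal U\sigma$, system (1) becomes $\mathcal L\sigma=\mathcal N(\sigma,\sigma)$, where

$$
\mathcal L\sigma=\mathcal D\sigma-(\nabla v)c_0-c_0(\nabla v)^T,\qquad \mathcal N(\sigma,\tilde\sigma)=-v\cdot\nabla\tilde\sigma+(\nabla v)\tilde\sigma+\tilde\sigma(\nabla v)^T .
$$

Let $\nabla^\perp=(-\partial_y,\partial_x)$. Direct computation gives

$$
\begin{gathered}
\operatorname{div}\mathcal D\sigma=(D_t-L+1)\operatorname{div}\sigma,\qquad (D_t-L)\nabla^\perp=\nabla^\perp D_t,\\
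\operatorname{div}\big[(\nabla v)c_0+c_0(\nabla v)^T\big]=c_0:\nabla^2v .
\end{gathered}\tag{10}
$$

We therefore look for $\operatorname{div}\sigma=\nabla^\perp m$ and $v=\nabla^\perp\psi$, with $(D_t+1)m=c_0:\nabla^2\psi$. The Stokes equation says that $\Delta\psi+\kappa m$ is harmonic.

Take $m$ and $\psi$ proportional to $e^{ikx}$ with $k\ge1$, and put $Y=ky$. On $L^2(0,k)$, let $G_k$ be the Dirichlet inverse of $1-\partial_Y^2$. Let $\Pi_k$ be the orthogonal projection onto the span of $e^{\pm Y}$, and define

$$
K_k=G_k\Pi_k,\qquad A_k=G_k-K_k .
$$

Then $\psi=\kappa k^{-2}A_km$. Indeed, orthogonality of $m-\Pi_km$ to $e^{\pm Y}$ forces $\partial_Y\psi=0$ at both walls. The scalar equation is

$$
\partial_tm+i\gamma Ym+m=-\kappa\,(c_{xx}-2ic_{xy}\partial_Y-\partial_Y^2)A_km. \tag{11}
$$

The operators $A_k:L^2\to H^2$ are uniformly bounded. The kernels satisfy

$$0\le G_k\le\tfrac12e^{-|Y-Y'|},\qquad \Pi_k=2e^{-Y-Y'}+2e^{Y+Y'-2k}+O(ke^{-k}).$$

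Hence $|A_k(Y,Y')|\le Ce^{-|Y-Y'|/2}$ uniformly in $k$. On the half-line the corresponding kernels are

$$
G=\tfrac12\big(e^{-|Y-Y'|}-e^{-Y-Y'}\big),\qquad K=Ye^{-Y-Y'},
$$

$$
A=G-K=a(Y)e^{Y-Y'}-\sinh\big((Y-Y')_+\big),\qquad a(Y)=\int_0^Y2te^{-2t}dt. \tag{12}
$$

### C.2 An unstable average

Write $A\circ\rho$ for the operator with kernel $A(Y,Y')\rho(Y-Y')$.

**Lemma 3.** *There is a smooth real $1$-periodic function $\Theta$ such that*

$$
\bar A=\int_0^1e^{i\Theta(\tau)Y}Ae^{-i\Theta(\tau)Y}d\tau
$$

*has an eigenvalue with negative real part on $L^2(\mathbb R_+)$.*

*Proof. Step 1: a model problem.* Choose nonnegative $\varphi_1\in C_c^\infty(0,1)$ and $\varphi_2\in C_c^\infty(1,2)$ with $\varphi_1(3/4)>0$, $\varphi_2(3/2)>0$ and $\int\varphi_2=1/2$. On $L^2(\mathbb R_+)$ define

$$
U\chi(x)=\int\varphi_2(t)\chi(x+t)\,dt,\qquad V\chi(x)=\int_0^xt\varphi_1(t)\chi(x-t)\,dt .
$$

For $z$ in the open right half-plane, set

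$$
\mathcal T(z)=\Big(I-\frac{x^2}{z+x^2}U\Big)^{-1}\frac1{z+x^2}V .
$$

This operator is Hilbert–Schmidt, and it tends to zero as $z\to+\infty$.

The operator $\mathcal T(1)$ preserves nonnegative functions. Its square dominates $\frac{x^2}{1+x^2}U\big(\frac1{1+x^2}V\big)^2$, whose kernel is continuous and positive at $(1,1)$. Thus $\mathcal T(1)^2\mathbf 1_J\ge\epsilon\mathbf 1_J$ for a small interval $J$ and some $\epsilon>0$, and the spectral radius is positive. By the Krein–Rutman theorem, a positive spectral radius of a compact positivity-preserving operator is an eigenvalue. We rescale $\varphi_1$ so that this eigenvalue is $1$.

*Step 2: realizing the model near the wall.* For small $h>0$ define an even real function $\rho$ by

$$
h\rho(h\xi)=\rho_h(\xi):=h^{1-|\xi|/2}\varphi_1(|\xi|)-h^{|\xi|/2}\varphi_2(|\xi|).
$$

Then $|\rho_h|\le Ch^{1/2}$, so $\|\rho\|_{L^1}\to0$ as $h\to0$. We claim that $a+A\circ\rho$ has an eigenvalue with negative real part for small $h$.

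Put $Y=hx$, $\xi=x-x'$ and $a_h(x)=h^{-2}a(hx)$. By (12), $h^{-2}(a+A\circ\rho)$ is $a_h$ plus the operator with kernel

$$
\big[a_h(x)e^{h\xi}-h^{-2}\sinh(h\xi_+)\big]\rho_h(\xi).
$$

Conjugate by the weight $W(x)=h^{\min(x,x_h)/2}$, where $x_h=h^{-1/2}$. For fixed $h$ this weight is bounded above and below, so the spectrum is unchanged. Kernels are multiplied by $\varpi=W(x)/W(x')$, which has the following properties.

- If $\xi>0$, then $\varpi\le1$, and $\varpi=h^{\xi/2}$ when $x\le x_h$.
- If $\xi<0$, then $\varpi\le h^{-|\xi|/2}$, with equality when $x'\le x_h$.

All kernels are supported in $|\xi|\le2$, so uniform smallness implies small operator norm.

First consider the kernel $e^{h\xi}\rho_h\varpi$. It is $O(h^{1/2})$ for $\xi>0$. For $\xi<0$, its $\varphi_1$ part is at most $h^{1-|\xi|}\varphi_1(|\xi|)=o(1)$. Its $\varphi_2$ part is dominated in modulus by $\varphi_2(-\xi)$ and tends pointwise to $-\varphi_2(-\xi)$. This kernel therefore defines $-U_h+o(1)$, where $\|U_h\|\le1/2$ and $U_h\to U$ strongly.

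Next consider $h^{-2}\sinh(h\xi_+)\rho_h\varpi$. For $x\le x_h$ it equals

$$
h^{-1}\sinh(h\xi_+)\big(\varphi_1(\xi)-h^{\xi-1}\varphi_2(\xi)\big)=\xi\varphi_1(\xi)+o(1).
$$

For $x>x_h$ it is $O(h^{-1/2})$, while $a_h(x)\ge C^{-1}h^{-1}$. Also $(z+a_h)^{-1}\to(z+x^2)^{-1}$ uniformly in $x$.

Consequently, $z$ plus the conjugated operator equals

$$
(z+a_h)\Big[I-\frac{a_h}{z+a_h}U_h-\frac1{z+x^2}V+o(1)\Big],
$$

locally uniformly in the right half-plane. Multiplying the bracket on the left by $(I-\frac{a_h}{z+a_h}U_h)^{-1}$ gives $I-\mathcal T_h(z)$, with $\mathcal T_h\to\mathcal T$ in norm. Lemma 2 proves the claim. Fix such a $\rho$ with $\|\rho\|_{L^1}<1$.

*Step 3: realizing the multiplier by a waveform.* Let $j_\delta\in C_c^\infty$ be an even, nonnegative mollifier with nonnegative Fourier transform. Put $\rho^\delta=j_\delta+j_\delta*\rho$. Its Fourier transform $\hat j_\delta(1+\hat\rho)$ is nonnegative. Write

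$$
A(Y,Y')=\sqrt{a(Y)a(Y')}\,e^{-|Y-Y'|}+\tilde A(Y,Y').
$$

The kernel $\tilde A$ is uniformly continuous, vanishes on the diagonal, and is square integrable on each band $|Y-Y'|\le C$. Therefore $\tilde A\circ\rho$ is compact, and in norm

$$
A\circ\rho^\delta=P_\delta+\tilde A\circ\rho+o(1)\qquad(\delta\to0).
$$

Here $P_\delta$ is convolution with $e^{-|t|}\rho^\delta(t)$, multiplied on both sides by $\sqrt a$. It is a nonnegative operator, because products of positive-definite functions are positive definite. The $P_\delta$ are uniformly bounded, and they converge strongly to an operator $P_0\ge0$ with $P_0+\tilde A\circ\rho=a+A\circ\rho$.

The function $\rho^\delta/\rho^\delta(0)$ is the characteristic function of a probability density. Approximate its quantile function in measure by smooth periodic functions $\Theta$. Then $\int_0^1e^{i\Theta(\tau)t}d\tau$ approximates $\rho^\delta(t)/\rho^\delta(0)$ locally uniformly. By Schur's test and the exponential decay of the kernel of $A$, we can choose $\Theta=\Theta_\delta$ so that

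$$
\rho^\delta(0)\,\bar A=P_\delta+\tilde A\circ\rho+o(1).
$$

Apply Lemma 2 to $-(z+P_\delta)^{-1}(\tilde A\circ\rho+o(1))$ in the right half-plane, and fix $\delta$ small. ∎

### C.3 The Floquet spectrum

**Lemma 4.** *There are a smooth $T$-periodic $\gamma$, $\lambda>0$ and $k_0$ such that, for all $k\ge k_0$, the period map of (11) on $L^2(0,k)$ has an eigenvalue of modulus greater than $e^{\lambda T}$ and has spectral radius less than $e^{2\lambda T}$.*

*Proof.* For a large integer $\Lambda$ set

$$
T=(2\kappa\Lambda^2)^{-1},\qquad\Gamma(t)=\Lambda t+\Theta(\Lambda t/T),\qquad\gamma=\Gamma' .
$$

The function $e=c_{xy}-\Lambda-\Theta(\Lambda t/T)$ satisfies $e'+e=-\Theta(\Lambda t/T)$, so it is bounded uniformly in $\Lambda$. By (9), $c_{xy}=\Lambda+O(1)$ and $c_{xx}=2\Lambda^2+O(\Lambda)$.

The kernel bound shows that $\theta\mapsto e^{i\theta Y}A_ke^{-i\theta Y}$ is Lipschitz in norm, uniformly in $k$. Hence $n(\tau)=e^{i\Gamma(T\tau)Y}m(T\tau)$ satisfies

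$$
\frac{dn}{d\tau}=-\big[e^{i\Theta(\Lambda\tau)Y}A_ke^{-i\Theta(\Lambda\tau)Y}+O(\Lambda^{-1})\big]n,\qquad0\le\tau\le1 .
$$

Let a bar denote the average in Lemma 3. On each of the $\Lambda$ subperiods, the propagator is $I-\bar A_k/\Lambda+O(\Lambda^{-2})$. The period map is therefore unitarily equivalent to

$$
e^{-i\Lambda TY}\big(e^{-\bar A_k}+O(\Lambda^{-1})\big), \tag{13}
$$

uniformly in $k$.

Take any sequence with $\Lambda,k\to\infty$. Then $\Lambda T\to0$, and along a subsequence $e^{-i\Lambda Tk}\to\vartheta$ with $|\vartheta|=1$. Embed $L^2(0,k)$ in $L^2(\mathbb R_+)^2$, using $Y$ on the lower half of the channel and $k-Y$ on the upper half. Extend $\bar G_k$, $\bar K_k$ and the error by zero, and extend the exponential multiplier by its formula. This does not change the spectrum of (13) outside the closed unit disc.

The kernel formulas give

$$\bar G_k\to\bar G\oplus\bar G^c\ \text{ strongly},\qquad \bar K_k\to\bar K\oplus\bar K^c\ \text{ in Hilbert–Schmidt norm},$$

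where the superscript $c$ conjugates the kernel. Each $\bar G_k$ is self-adjoint and nonnegative, and

$$
e^{-\bar A_k}=e^{-\bar G_k}+\int_0^1e^{-(1-\tau)\bar G_k}\bar K_ke^{-\tau\bar A_k}d\tau .
$$

Both $\bar A_k$ and its adjoint converge strongly, so the integral converges in norm to a compact operator.

Thus (13) has the form $\mathsf C_n+\mathsf K_n$. The $\mathsf C_n$ are strongly convergent contractions, and the $\mathsf K_n$ converge in norm to a compact operator. The strong limit of the sum is $e^{-\bar A}\oplus\vartheta e^{-\bar A^c}$. Its spectral radius $\mu_0$ is independent of $\vartheta$ and exceeds $1$ by Lemma 3. By the analytic Fredholm theorem it is attained at an eigenvalue.

The families $(z-\mathsf C_n)^{-1}\mathsf K_n$ converge in norm, locally uniformly on $|z|>1$. For large $n$, Lemma 2 gives an eigenvalue of (13) of modulus greater than $\mu_0^{3/4}$. Norm convergence and the uniform bound on (13) exclude spectrum in $|z|\ge\mu_0^{5/4}$.

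The sequence was arbitrary, so both statements hold for all $\Lambda,k\ge k_0$, for some $k_0$. Fix $\Lambda=k_0$ and define $\lambda$ by $e^{\lambda T}=\mu_0^{3/4}$. ∎

### C.4 The unstable set

For $\nu>0$, let $\mathcal X_\nu$ consist of the fields on $t\le0$ that are trigonometric polynomials in $x$, continuous in time, and $O(e^{\nu t})$ in every $H^s$. The propagators of $\mathcal D$, $D_t+1$ and $D_t-L+1$ are bounded in each $H^s$ by $e^{-t}$ times a polynomial in the elapsed time $t$. These operators therefore have unique inverses on $\mathcal X_\nu$, obtained by integrating from $-\infty$.

By (10), if $m,\psi\in\mathcal X_\nu$ satisfy $(D_t+1)m=c_0:\nabla^2\psi$, then

$$
\Sigma[\psi]:=\mathcal D^{-1}\big[(\nabla v)c_0+c_0(\nabla v)^T\big],\quad v=\nabla^\perp\psi,\quad\text{has}\quad\operatorname{div}\Sigma[\psi]=\nabla^\perp m. \tag{14}
$$

Since $\partial_Y^2A_k=A_k-I+\Pi_k$, equation (11) expresses $(\partial_t+i\gamma Y+1+\kappa)m$ through terms one derivative smoother than $m$. Integrating from $-\infty$ repeatedly shows that a solution which is $O(e^{\nu t})$ in $L^2$ lies in $\mathcal X_\nu$. This remains true with a source in $\mathcal X_\nu$.

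*Proof of Theorem 3(i).* Take the Floquet solution $m$ from Lemma 4. It lies in $\mathcal X_\lambda$. Put $\psi=\kappa k^{-2}A_km$ and $\sigma=\Sigma[\psi]$. By (14), $\mathcal U\sigma=\nabla^\perp\psi$, so $\mathcal L\sigma=0$. Also $\sigma(0)\ne0$, and $\sigma$ has the same Floquet multiplier as $m$. ∎

**Lemma 5.** *If $\nu\ge2\lambda$ and $F\in\mathcal X_\nu$ is symmetric with wavenumbers in $k_0\mathbb Z$, then $\mathcal L\sigma=F$ has a symmetric solution in $\mathcal X_\nu$ with the same wavenumbers.*

*Proof.* By linearity and complex conjugation it suffices to treat one wavenumber $k\ge0$.

If $k>0$, put $\sigma_1=\mathcal D^{-1}F$ and write $\mathcal U\sigma_1=\nabla^\perp\psi_1$. The spectral radius bound in Lemma 4 lets us solve (11) from $-\infty$ with source $c_0:\nabla^2\psi_1$. By (14), $\sigma=\sigma_1+\Sigma[\psi_1+\kappa k^{-2}A_km]$ is the required solution.

If $k=0$, then $v_y=0$ and $\partial_yv_x=-\kappa(\sigma_{xy}-\int_0^1\sigma_{xy}\,dy)$. The system is triangular in $\sigma_{yy},\sigma_{xy},\sigma_{xx}$, with damping rates at least $1$. It is solved by integration from $-\infty$. ∎

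*Proof of Theorem 3(ii).* We use the high-order approximation method of Grenier [23]. Fix $n$, and let $\sigma_1,\dots,\sigma_n$ be the real parts of the modes in (i) with wavenumbers $k_0,\dots,nk_0$. At time $0$ they are nonzero and orthogonal.

For $\alpha\in\mathbb R^n$ put $\sigma^{(1)}=\sum_l\alpha_l\sigma_l$. Use Lemma 5 to solve successively

$$
\mathcal L\sigma^{(j)}=\sum_{i=1}^{j-1}\mathcal N(\sigma^{(i)},\sigma^{(j-i)}),\qquad2\le j\le J.
$$

Each $\sigma^{(j)}$ is a real homogeneous polynomial of degree $j$ in $\alpha$, with coefficients in $\mathcal X_{j\lambda}$. Their sum $\sigma^{\rm ap}$ solves the nonlinear equation up to a residual that is $O((|\alpha|e^{\lambda t})^{J+1})$ in $H^s$.

Let $\sigma$ be the exact solution with $\sigma(-t_0)=\sigma^{\rm ap}(-t_0)$, and put $e=\sigma-\sigma^{\rm ap}$. The map $\mathcal U:H^s\to H^{s+1}$ is bounded, and the velocity is tangent to the walls. The standard $H^s$ transport estimate therefore gives local existence, continuation while the $H^s$ norm is bounded, and

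$$
\frac d{dt}\|e\|_{H^s}\le C_s\|e\|_{H^s}+C_{J,n}(|\alpha|e^{\lambda t})^{J+1}
$$

as long as $\|e\|_{H^s}\le1$ and $\|\sigma^{\rm ap}\|_{H^{s+1}}\le1$. The constant $C_s$ is independent of $J$.

Choose $J\ge1$ with $(J+1)\lambda>C_s$, and then take $|\alpha|$ small. Gronwall's inequality gives $\|e\|_{H^s}\le C(|\alpha|e^{\lambda t})^{J+1}$ on $[-t_0,0]$, uniformly in $t_0$. Letting $t_0\to\infty$ and using compactness in $H^{s-1}$, we obtain a solution $\sigma_\alpha$ on $(-\infty,0]$ with

$$
\Big\|\sigma_\alpha(t)-\sum_l\alpha_l\sigma_l(t)\Big\|_{H^s}\le C|\alpha|^2e^{2\lambda t}. \tag{15}
$$

For small $|\alpha|$ it has norm at most $\varepsilon$, and $c_0+\sigma_\alpha\ge c_0/2$. On these solutions $d_{\mathcal E}$ is comparable to the $L^2$ distance between conformation tensors.

Let $\alpha$ range over a grid of spacing $C_n\delta^2$ in the ball $|\alpha|\le\delta$, with $C_n$ large. By (15), for all small $\delta$ this gives at least a constant times $\delta^{-n}$ states that are $\delta^2$-separated. The lower box-counting dimension is at least $n/2$, and $n$ is arbitrary. ∎

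*Proof of Remark 1.* Perform the same construction with a single mode of wavenumber $k\in k_0\mathbb N$. As $\alpha\to0$, the quotient $(\Phi(q_\alpha)-\Phi(q_0))/\alpha$ converges uniformly on $t\le0$ to a bounded nonzero field $\xi(t)$. It has wavenumbers $\pm k$, because $c_0$ is spatially uniform.

On fields with these wavenumbers, any fixed finite family of bounded linear functionals has norm $\epsilon_k\to0$. The proposed estimate with $s\to-\infty$ would give $\sup_t\|\xi\|^2\le C\epsilon_k^2\sup_t\|\xi\|^2$. This is impossible for large $k$. ∎
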